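\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\def\code#1{\texttt{#1}}

\begin{document}

\title{Logical conditional preference theories:\\ one reduction for dominance and consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Logical conditional preference (LCP) theories describe preferences by
Datalog clauses. Cornelio, Loreggia and Saraswat classified their combined
complexity: dominance and consistency are PSPACE-complete for flat theories
and EXPTIME-complete for recursive ones. Their argument imports the
complexity of generalized CP-nets and of Datalog.

This paper gives a short direct proof, for finite domains and constraints
that can be checked in polynomial space. All four lower bounds come from one
recurrence, three clause schemes and one induction. They hold with binary
features, no constraints, no auxiliary predicates and at most one goal in
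each preference clause.
\end{abstract}

\section{Introduction}

CP-nets \cite{cpnets} and their extensions give compact descriptions of
preferences over {\em outcomes}, which are tuples of feature values.
Cornelio, Loreggia and Saraswat \cite{cls} proposed writing such descriptions
as Datalog clauses for a predicate \code{d/2}, whose transitive closure
\code{dom/2} is the dominance relation. In a {\em flat} clause the preference
depends only on the two outcomes compared, as in ``tea is better than coffee,
given the same snack'':
{\footnotesize
\begin{verbatim}
  d(o(tea,X),o(coffee,X)).
\end{verbatim}}
\noindent In a {\em recursive} clause it may depend on other preferences:
{\footnotesize
\begin{verbatim}
  d(o(X,cake),o(X,toast)) :- dom(o(tea,cake),o(coffee,cake)).
\end{verbatim}}
\noindent The main result of \cite{cls}, stated there as Theorems 3--6, is
that dominance and consistency are PSPACE-complete for flat theories and
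EXPTIME-complete for recursive theories. We give a simpler proof of all four
statements. Domains are finite, as in \cite{cls}, and we make explicit an
assumption behind the upper bounds: constraints can be checked in polynomial
space.

The work lies in the lower bounds, and the existing route to them has two
separate branches. For flat theories, \cite{cls} invokes Goldsmith et al.\
\cite{gltw}. They start from Bylander's simulation of Turing machines by
STRIPS planning \cite{bylander}, add a counter to remove cycles, and break
each action into single flips. The last step can be skipped for LCP theories,
and for dominance \cite{cls} also mentions a direct machine simulation adapted
from \cite{gp}. For recursive theories, \cite{cls} invokes the
EXPTIME-hardness of Datalog. This takes a second simulation. Either one builds
a successor relation and maintains predicates for tape, head and state
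(\cite{degv}, see also \cite[Section 4]{gs}), or one simulates alternating
machines and appeals to APSPACE = EXPTIME \cite{cks}. The resulting program
must still be turned into a preference theory whose cycles are under control.

Here one simulation serves for both branches. Write the successive
configurations of a deterministic machine on a single line. Each symbol is
then a function of three symbols lying a fixed distance behind it. An outcome
holds a position on this line and a short window of symbols, and a preference
slides the window one place. For a polynomial-space machine the three symbols
are still inside the window, so the clause is flat. For an exponential-time
machine they have left the window, but one goal \code{dom(s,\_)} retrieves
them, because the starting outcome \code{s} dominates the windows that follow
it. The position is both the address for this lookup and the reason why there
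are no cycles. The proof uses no hardness theorem and no alternation. Apart
from routine facts about Turing machines and least models, it needs only
Savitch's theorem.

Several ingredients are borrowed. The local rule for a computation table is
textbook material \cite{papadimitriou}. Generating a computation by reading
one end of a word and appending to the other is the idea of Wang's lag systems
\cite{wang}, and Parfenov and Vyalyi \cite{pv} use polynomial-space and
exponential-time machines to study the hardness of evaluating recurrences.
The binary counter that prevents cycles, and the edge from target to start
that turns reachability into inconsistency, come from
\cite[Propositions 4 and 5]{gltw}. What we add is the use of \code{dom/2} as
the memory of the recurrence, addressed by that same counter. This lets the
flat and recursive cases share one correctness proof.

\paragraph{Rest of the paper.} Section~\ref{sec:bg} recalls LCP theories and
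writes a computation as a recurrence. Section~\ref{sec:theories} turns the
recurrence into preference clauses. Section~\ref{sec:alg} proves the
classification and draws a consequence for outcome optimization.
Section~\ref{sec:conclusion} notes the limits of the method.

\section{Background}\label{sec:bg}

\subsection{LCP theories}

We follow \cite{cls}. There are $N$ features, whose finite domains are listed
as facts for predicates \code{d1}, \ldots, \code{dN}. A term
\code{o(X1,...,XN)} is shorthand for $N$ arguments, each ranging over the
finitely many constants of the input.

\begin{definition}
An {\em LCP theory} $P$ consists of the domain facts and of clauses
{\footnotesize\upshape
\begin{verbatim}
  d(S,T) :- C, g1, ..., gn.
  outcome(o(X1,...,XN)) :- C, d1(X1), ..., dN(XN).
\end{verbatim}}
\noindent where \code{C} is a constraint and the goals \code{gi} are atoms. A
{\em recursive} theory may use \code{d/2}, \code{dom/2} and further predicates
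defined by constrained Datalog clauses. A {\em flat} theory has no goals
\code{gi} and no further clauses.
\end{definition}

We assume throughout that a constraint can be checked in polynomial space once
its variables have values. This includes all Boolean combinations of
equalities and disequalities, and hence all the examples of \cite{cls}.

The program ${\cal L}(P)$ adds to $P$ the clauses
{\footnotesize
\begin{verbatim}
  dom(X,Y) :- d(X,Y), outcome(X), outcome(Y).
  dom(X,Y) :- d(X,Z), dom(Z,Y).
\end{verbatim}}
\noindent A ground atom {\em holds} if it is derivable from ${\cal L}(P)$, or
equivalently if it belongs to the least model. In particular, an atom holds
exactly when it is the head of a ground clause whose body holds. We say that
$s$ {\em dominates} $t$ if $\code{dom}(s,t)$ holds, and that $P$ is
{\em consistent} if no outcome dominates itself. When every tuple is an
outcome, \code{dom/2} is exactly the transitive closure of \code{d/2}.

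\subsection{Computations as recurrences}\label{sec:machines}

Fix a language in PSPACE (the {\em space case}) or in EXPTIME (the
{\em time case}), and a deterministic one-tape machine $M$ that decides it.
Number the tape cells by the integers and write $\square$ for the blank. We
make the usual normalizations. The input $w$ begins in cell $2$. The head
starts there and never moves further left. The machine accepts by erasing its
tape and halting on cell $2$ in state $q_{\rm acc}$. A halting configuration
repeats forever.

Choose $p>|w|$, polynomial in $|w|$, such that $M$ halts within $2^p$ steps
and, in the space case, visits at most $p$ cells. Define the {\em window
length} $k$, the {\em delay} $D$ and the {\em width} $W$ by
\[
k=p+3,\qquad
D=\begin{cases}0&\text{in the space case,}\\ 2^p&\text{in the time case,}\end{cases}
\qquad W=k+D-1 .
\]
In both cases $M$ visits at most $p+D=W-2$ cells. So the cells outside
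$2,\ldots,W-1$ are blank and are never visited.

Let $\gamma(r,j)$ be the symbol in cell $j$ after $r$ steps, paired with the
state if the head is on that cell. These values lie in a finite alphabet
$\Gamma$. The head moves by at most one cell per step, so there is a function
$f:\Gamma^3\to\Gamma$, depending only on $M$, with
\[
\gamma(r+1,j+1)=f\bigl(\gamma(r,j),\gamma(r,j+1),\gamma(r,j+2)\bigr).
\]
Now write the configurations on one line:
\[
x_{rW+j}=\gamma(r,j)\qquad(r\ge 0,\ 0\le j\le W+1).
\]
Cells $W,W+1$ of each configuration overlap cells $0,1$ of the next. All four
are blank, so the sequence is well defined.

\begin{proposition}[Recurrence]\label{prop:recurrence}
The sequence satisfies
\begin{align}
x_{i+k}&=\square &&(0\le i\le D),\label{eq:blank}\\
x_{i+k}&=f(x_{i-D},x_{i-D+1},x_{i-D+2}) &&(i\ge D).\label{eq:step}
\end{align}
\end{proposition}
\begin{proof}
If $0\le i\le D$ then $k\le i+k\le W+1$, so $x_{i+k}$ is a cell of the initial
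configuration beyond the input and the head. If $i\ge D$, write $i-D=rW+j$
with $0\le j<W$. Then $i+k=(r+1)W+j+1$, and (\ref{eq:step}) is the defining
property of $f$. \qed
\end{proof}

\section{LCP Theories for a Recurrence}\label{sec:theories}

Pad $\Gamma$ with unused symbols, extending $f$ arbitrarily, so that it can be
identified with $\{0,1\}^\ell$. Let $\tau=2^pW$, and let $m$ be the number of
binary digits of $\tau$. We use $N=m+k\ell=O(p)$ features with domain
$\{0,1\}$, and declare every tuple an outcome. Thus an outcome consists of an
$m$-bit number, its {\em position}, followed by a {\em window} of $k$ symbols.
Put
\[
u_i=\code{o}(i,\,x_i,\ldots,x_{i+k-1})\qquad(0\le i<2^m),
\]
\[
s=u_0,\qquad
t=\code{o}(\tau,\,\square,\square,(q_{\rm acc},\square),\square,\ldots,\square).
\]
The windows of $s$ and $u_\tau$ show cells $0,\ldots,k-1$ at the start and
after $2^p$ steps respectively. Hence $s$ and $t$ are distinct outcomes that
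can be computed from $w$ in polynomial time, and
\begin{equation}\label{eq:accept}
M\text{ accepts }w\iff t=u_\tau .
\end{equation}

\subsection{The clauses}

We describe a theory $P_w$ by clause schemes. Capital letters are blocks of
variables of the appropriate length, except for the number \code{D}. There is
one copy of a scheme for each $a,b,c\in\Gamma$, in which \code{a}, \code{b},
\code{c}, \code{f(a,b,c)}, \code{blank} and \code{s} are written out as
constants. In the space case, $P_w$ has the single scheme
{\footnotesize
\begin{verbatim}
/*1*/ d(o(I, a,b,c,Z), o(I1, b,c,Z,f(a,b,c))) :- I1 = I+1.
\end{verbatim}}
\noindent In the time case it has instead the two schemes
{\footnotesize
\begin{verbatim}
/*2*/ d(o(I, Y,Z), o(I1, Z,blank))    :- I1 = I+1, I =< D.
/*3*/ d(o(I, Y,Z), o(I1, Z,f(a,b,c))) :- I1 = I+1, I = J+D,
                                         dom(s, o(J, a,b,c,V)).
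\end{verbatim}}
\noindent Each scheme increments the position, drops the first symbol of the
window and appends a new one. Addition does not wrap around.

The arithmetic is only an abbreviation. Two $m$-bit numbers satisfy $B=A+2^e$
exactly when their bits have the form
\[
A=U\,0\,1^h\,L,\qquad B=U\,1\,0^h\,L,\qquad |L|=e,
\]
for some $h$ with $0\le h<m-e$. Also, $A\le 2^p$ exactly when $A=2^p$ or the
first $m-p$ bits of $A$ are zero. So each arithmetic condition is a choice
among at most $m$ systems of equalities between bits, and a scheme has at most
two such conditions. Make the choices in all possible ways and substitute the
equalities into the clause, discarding it if they force $0=1$. In polynomial
time this yields $O(m^2)$ clauses without constraints. In the space case they
are facts, so $P_w$ is flat. In the time case each has at most one goal.

\subsection{The outcomes dominated by $s$}

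\begin{proposition}[Simulation]\label{prop:chain}
In both cases $P_w$ is consistent, and the outcomes dominated by $s$ are
exactly $u_1,\ldots,u_{2^m-1}$. In particular, $s$ dominates $t$ if and only
if $M$ accepts $w$.
\end{proposition}
\begin{proof}
Every \code{d}-step increases the position by one. So $P_w$ is consistent, and
$s$ dominates no outcome at position $0$.

We proceed by induction on the position. Let $0\le i<2^m-1$, and suppose that
for each $j$ with $1\le j\le i$, the outcome $s$ dominates $u_j$ and nothing
else at position $j$. Then the outcomes that $s$ dominates at position $i+1$
are the \code{d}-successors of $u_i$. It suffices to check that the clauses
append $x_{i+k}$, and no other symbol, to the window of $u_i$.
\begin{itemize}
\item In the space case, scheme 1 appends $f(x_i,x_{i+1},x_{i+2})$. This is
$x_{i+k}$ by (\ref{eq:step}).
\item In the time case with $i\le D$, scheme 2 appends $\square$, which is
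$x_{i+k}$ by (\ref{eq:blank}). Scheme 3 does not apply, since it would need
$s$ to dominate an outcome at position $i-D\le 0$.
\item In the time case with $i>D$, only scheme 3 can apply. Since
$1\le i-D\le i$, its goal is satisfied by $u_{i-D}$ and by no other outcome.
So it appends $f(x_{i-D},x_{i-D+1},x_{i-D+2})$, which is $x_{i+k}$ by
(\ref{eq:step}).
\end{itemize}
The last assertion follows from (\ref{eq:accept}), as $t$ has position $\tau$
and $1\le\tau<2^m$. \qed
\end{proof}

\section{Algorithmic properties}\label{sec:alg}

As in \cite{cls}, we measure combined complexity: the features, the theory and
the query are all part of the input. Hardness is under polynomial-time
many-one reductions, and the hard instances have size polynomial in $N$. We
use Savitch's theorem \cite{savitch} in the form NPSPACE = PSPACE.
Table~\ref{table:results} collects the results.

\begin{table}
\begin{center}
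\begin{tabular}{l@{\qquad}c@{\qquad}c}
& Flat theories & Recursive theories\\
\hline
Dominance & PSPACE-complete & EXPTIME-complete\\
Consistency & PSPACE-complete & EXPTIME-complete\\
\hline
Goals per clause used for hardness & none & at most one\\
\hline
\end{tabular}
\end{center}
\caption{Combined complexity, for finite domains and constraints checkable in
polynomial space.}
\label{table:results}
\end{table}

\subsection{Dominance}

\begin{theorem}[{\cite[Theorems 3 and 4]{cls}}]\label{th:dominance}
Dominance is {\sc PSPACE}-complete for flat LCP theories and
{\sc EXPTIME}-complete for recursive LCP theories.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:chain}, the map $w\mapsto(P_w,s,t)$ proves both lower
bounds.

By the two clauses for \code{dom/2}, $v$ dominates $v'$ exactly when there is
a nonempty \code{d}-path from $v$ to $v'$ whose last two tuples are outcomes.
In a flat theory, a ground \code{d/2} or \code{outcome/1} atom can be tested
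in polynomial space by running through the ground instances of its clauses.
So we guess the path one tuple at a time, retaining only the last two, and
apply Savitch's theorem.

For a recursive theory and input size $n$, the program ${\cal L}(P)$ has
$2^{{\rm poly}(n)}$ ground clauses. List them and delete those whose
constraints fail. Then scan the list repeatedly, marking the head of each
clause whose body atoms are all marked. Every scan but the last marks a new
head, so this computes the whole least model in exponential time. \qed
\end{proof}

\subsection{Consistency and outcome optimization}

\begin{theorem}[{\cite[Theorems 5 and 6]{cls}}]\label{th:consistency}
Consistency is {\sc PSPACE}-complete for flat LCP theories and
{\sc EXPTIME}-complete for recursive LCP theories.
\end{theorem}
\begin{proof}
For the upper bounds, test $\code{dom}(v,v)$ for each tuple $v$ in turn,
reusing space. For the lower bounds, let $P'_w$ be $P_w$ with the additional
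fact $\code{d}(t,s)$. Both classes are closed under complement, so it suffices
to show that $P'_w$ is inconsistent exactly when $M$ accepts $w$.

If $M$ accepts, the new fact closes the path from $s$ to $t$ into a cycle.

Suppose that $M$ rejects. Let $R$ be the relation \code{d/2} of $P_w$, and let
$R'=R\cup\{(t,s)\}$. By Proposition~\ref{prop:chain}, $R$ has no cycle and no
path from $s$ to $t$. Hence $R'$ has no cycle, and $s$ reaches the same
outcomes in $R'$ as in $R$. The goals of the preference clauses ask only which
outcomes $s$ reaches, so the new pair enables no further ground preference
clause. Interpreting \code{d/2} by $R'$ and \code{dom/2} by its transitive
closure therefore gives a model of ${\cal L}(P'_w)$. This model contains no
atom $\code{dom}(v,v)$, so $P'_w$ is consistent. \qed
\end{proof}

This completes the proof of the classification. We record two by-products.

Following \cite{cls}, a ground instance of a partial outcome is an
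{\em optimal completion} of it if no other ground instance dominates it. The
optimal outcomes are the outcomes that no other outcome dominates. The next
statement includes the upper bound of \cite[Theorem 7]{cls}.

\begin{corollary}
Testing whether a given outcome is an optimal completion of a given partial
outcome is {\sc PSPACE}-complete for flat theories and {\sc EXPTIME}-complete
for recursive theories. The same upper bounds hold for testing whether an
outcome is optimal.
\end{corollary}
\begin{proof}
For the upper bounds, ask one dominance query per competitor. For the lower
bounds, append a binary feature, give it the value $0$ throughout the
preference clauses of $P_w$, and add the fact $\code{d}(t0,s1)$. Since $s1$
has no successor, dominance among outcomes ending in $0$ is as before. So $s0$
dominates $s1$ exactly when $M$ accepts $w$. The partial outcome $s\code{X}$
has only these two instances, so $s1$ is an optimal completion of it exactly
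when $M$ rejects. \qed
\end{proof}

\begin{remark}
Scheme 1 copies values from one feature to another. Flat theories permit this,
but the lower bounds do not depend on it. Increase $p$ so that $k$ is a power
of two, and rename each outcome $\code{o}(i,y_0,\ldots,y_{k-1})$ by storing
$y_j$ in slot $(i+j)\bmod k$. This is a bijection on outcomes. Split each fact
into at most $k$ facts by fixing the last $\log_2k$ bits of $i$. After the
renaming, such a fact increments the position, overwrites slot $i\bmod k$ and
leaves the other slots in place. Each feature now carries either a constant on
each side, or one variable of its own on both sides. So the flat lower bounds
of Theorems~\ref{th:dominance} and~\ref{th:consistency} also hold for clauses
in the normal form of \cite[Proposition 1]{cls}.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

A single chain of sliding windows accounts for the hardness of dominance and
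consistency in both flat and recursive LCP theories. The two cases differ in
where the next symbol is computed from: the current outcome, or an earlier
outcome retrieved through \code{dom/2}. One such goal per clause, always with
the same first argument, already raises the complexity from PSPACE-complete to
EXPTIME-complete.

Our clauses change several features at once, so the argument does not reprove
the hardness of CP-nets themselves \cite{gltw}. Nor does it address the
entries for acyclic and tree-shaped dependency graphs in
\cite[Table 1]{cls}. It would be useful to have an equally direct treatment of
those restricted classes.

\begin{thebibliography}{DEGV01}

\bibitem[BBD$^{+}$04]{cpnets}
C.~Boutilier, R.I. Brafman, C.~Domshlak, H.H. Hoos, and D.~Poole.
\newblock {CP}-nets: A tool for representing and reasoning with conditional
ceteris paribus preference statements.
\newblock {\em Journal of Artificial Intelligence Research}, 21:135--191, 2004.

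\bibitem[Byl94]{bylander}
T.~Bylander.
\newblock The computational complexity of propositional {STRIPS} planning.
\newblock {\em Artificial Intelligence}, 69(1--2):165--204, 1994.

\bibitem[CKS81]{cks}
A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer.
\newblock Alternation.
\newblock {\em Journal of the ACM}, 28(1):114--133, 1981.

\bibitem[CLS15]{cls}
C.~Cornelio, A.~Loreggia, and V.~Saraswat.
\newblock Logical conditional preference theories.
\newblock arXiv:1504.06374, 2015.

\bibitem[DEGV01]{degv}
E.~Dantsin, T.~Eiter, G.~Gottlob, and A.~Voronkov.
\newblock Complexity and expressive power of logic programming.
\newblock {\em ACM Computing Surveys}, 33(3):374--425, 2001.

\bibitem[GLTW08]{gltw}
J.~Goldsmith, J.~Lang, M.~Truszczy\'nski, and N.~Wilson.
\newblock The computational complexity of dominance and consistency in
{CP}-nets.
\newblock {\em Journal of Artificial Intelligence Research}, 33:403--432, 2008.

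\bibitem[GP03]{gp}
G.~Gottlob and C.~Papadimitriou.
\newblock On the complexity of single-rule datalog queries.
\newblock {\em Information and Computation}, 183(1):104--122, 2003.

\bibitem[GS09]{gs}
M.~Grohe and G.~Schwandtner.
\newblock The complexity of {D}atalog on linear orders.
\newblock {\em Logical Methods in Computer Science}, 5(1:4):1--21, 2009.

\bibitem[Pap94]{papadimitriou}
C.H. Papadimitriou.
\newblock {\em Computational Complexity}.
\newblock Addison-Wesley, 1994.

\bibitem[PV26]{pv}
A.~Parfenov and M.~Vyalyi.
\newblock On the complexity of recurrence evaluation.
\newblock arXiv:2606.01175, 2026.

\bibitem[Sav70]{savitch}
W.J. Savitch.
\newblock Relationships between nondeterministic and deterministic tape
complexities.
\newblock {\em Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem[Wan63]{wang}
H.~Wang.
\newblock Tag systems and lag systems.
\newblock {\em Mathematische Annalen}, 152:65--74, 1963.

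\end{thebibliography}

\end{document}
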